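# Eliminating Inverse Roles from Horn TBoxes up to Query Inseparability

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a Horn description logic TBox with inverse roles can be replaced by one without them. The replacement may use auxiliary symbols. It must preserve the answers to all conjunctive queries over a given signature, on all ABoxes over a second signature that are consistent with the original TBox. We consider Horn-ALCHIF TBoxes in which functional roles have no subroles, and we admit assertions ⊤(a) in ABoxes.

Our main result is a polynomial-time translation into Horn-ALCH that yields such a replacement whenever any Horn-ALCHF TBox does. For the target ELH there is an analogous translation in exponential time, and the exponential blowup is unavoidable. For both targets, deciding whether a replacement exists is 2ExpTime-complete, with hardness already for ELI. The proofs rest on a structure theorem for those components of universal models that are equivalent to a directed tree under bounded homomorphisms. We also show that disjunction can substitute for inverse roles: some ELI TBox has a replacement in ALC but none in Horn-ALCHF. This cannot happen if unions of conjunctive queries must be preserved.

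## 1. Introduction

An ontology used for querying data can be exchanged for any other that returns the same answers. Query inseparability formalizes this. Two TBoxes are $(\mathbf A,\mathbf Q)$-inseparable if they agree on all conjunctive queries (CQs) over the signature $\mathbf Q$, for all ABoxes over the signature $\mathbf A$. Jung, Lutz, Martel, and Schneider (2020) proved that this relation is decidable in 2ExpTime for Horn description logics (DLs) up to Horn-ALCHIF. Their main obstacle was inverse roles, which force one to compare universal models by *bounded* homomorphisms.

Their example of this obstacle has a second reading. Take $\mathbf A=\{S\}$, $\mathbf Q=\{r\}$, and the TBoxes

$$\{S\sqsubseteq\exists s.Y,\ \ Y\sqsubseteq\exists r^-.Y\}\qquad\text{and}\qquad\{S\sqsubseteq\exists s.Y,\ \ Y\sqsubseteq\exists r.Y\}.$$

One generates an infinite $r$-path with a last element, and the other an infinite $r$-path with a first element. No CQ sees the difference. Thus the effect that makes inverse roles hard to analyze can also make them unnecessary. This suggests our question: *given a TBox and two signatures, is there an inseparable TBox without inverse roles, and can we find it?* We call such a TBox a rewriting. Since rewritings may use any number of auxiliary symbols, a test for inseparability yields only a semi-decision procedure.

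Removing inverse roles has been studied under other criteria. Lutz, Piro, and Wolter (2011) decide whether an ALCI TBox is logically equivalent to an ALC TBox. Konev, Lutz, Wolter, and Zakharyaschev (2016) allow auxiliary symbols, but require the new TBox to entail the old one. Both criteria reject the example above, since an ALC TBox that entails $Y\sqsubseteq\exists r^-.Y$ makes $Y$ unsatisfiable. Carral et al. (2014) give sufficient conditions for rewriting into the EL profile of OWL. If only satisfiability or atomic queries matter, inverse roles can always be encoded away (Ding, Haarslev, & Wu, 2007; Carral, Gruson, & Manière, 2026), but these encodings lose answers to CQs.

Preservation of query answers has been used as the criterion for removing disjunction (Hernich et al., 2018) and for rewriting into DL-Lite with mappings (Botoeva, Calvanese, et al., 2016). The test of Jung et al. has been extended to frontier-one existential rules (Jung, Lutz, & Marcinkowski, 2022), again for two given ontologies. To our knowledge, the existence of inverse-free rewritings has not been considered.

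We obtain the following results for Horn-ALCHIF TBoxes. Throughout, functional roles have no subroles, ABoxes may contain assertions $\top(a)$, and answers are compared on the ABoxes that are consistent with the given TBox.

1. One can compute in polynomial time a Horn-ALCH TBox that is a rewriting whenever a Horn-ALCHF rewriting exists (Theorem 14).
2. One can compute in exponential time an ELH TBox that is a rewriting whenever an ELH rewriting exists. Exponential size is unavoidable (Theorem 15 and Proposition 21).
3. For both targets, the existence of a rewriting is 2ExpTime-complete. Hardness holds for ELI and a fixed signature $\mathbf A=\mathbf Q$ (Theorem 19).
4. Some ELI TBox has an ALC rewriting but no Horn-ALCHF rewriting (Proposition 9). If unions of CQs must be preserved, then ALCH is no stronger a target than Horn-ALCH (Theorem 14).

The difficulty lies in the components of universal models that are disconnected from the data. As in the example, a rewriting may have to generate such a component from the opposite end. We prove that if the component is equivalent under bounded homomorphisms to *any* finitely branching directed tree, regular or not, then it is equivalent to a tree obtained by reversing one short path or one simple cycle of types. Suitable paths and cycles can be found by simulation tests. This gives canonical candidate rewritings, whose correctness can be checked with the algorithm of Jung et al.

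Section 2 fixes notation and Section 3 proves the structure theorem. The rewritings are constructed in Section 4, and Section 5 determines the complexity. Three auxiliary lemmas are proved in the appendix.

## 2. Preliminaries

### 2.1 Description Logics

A *role* is a role name $r$ or its inverse $r^-$. A *Horn-ALCHIF TBox* in normal form is a finite set of role inclusions (RIs) $r\sqsubseteq s$, functionality assertions (FAs) $\mathsf{func}(r)$, and concept inclusions (CIs)

$$\top\sqsubseteq A,\qquad A\sqsubseteq\bot,\qquad A_1\sqcap A_2\sqsubseteq B,\qquad A\sqsubseteq\exists r.B,\qquad A\sqsubseteq\forall r.B,$$

where $r,s$ are roles and $A,A_1,A_2,B$ are concept names. We use nested Horn CIs freely, since normalization with fresh concept names is linear and preserves query answers. Let $\sqsubseteq^*$ be the least preorder on roles that contains $(r,s)$ and $(r^-,s^-)$ for every RI $r\sqsubseteq s$. Following Jung et al. (2020), we assume that $\mathsf{func}(s)$ and $r\sqsubseteq^*s$ imply $r=s$.

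We use the following fragments.

- An *ELI TBox* contains no $\bot$, RIs, or FAs.
- In a *Horn-ALCHF TBox*, inverse roles occur only in CIs $A\sqsubseteq\forall r^-.B$, the normal form of $\exists r.A\sqsubseteq B$.
- An *ELH TBox* is a Horn-ALCHF TBox without $\bot$, FAs, and CIs $A\sqsubseteq\forall r.B$ for role names $r$.

Omitting the letter H or F forbids RIs or FAs, respectively. An *ALCH TBox* consists of arbitrary ALC concept inclusions and RIs between role names.

An *ABox* $\mathcal A$ is a non-empty finite set of assertions $A(a)$, $r(a,b)$, and $\top(a)$, with $r$ a role name. The last form lets us regard an isolated individual as an ABox, which we need for the target ELH. The semantics is the usual one, with standard names.

### 2.2 Rewritings

We write $\mathcal T,\mathcal A\models q(\mathbf a)$ if $\mathbf a$ is a certain answer to the CQ or union of CQs (UCQ) $q$. An answer variable of a UCQ need not occur in every disjunct. Let $\mathbf A,\mathbf Q$ be finite signatures. A TBox $\mathcal T_1$ *$(\mathbf A,\mathbf Q)$-CQ entails* $\mathcal T_2$ if $\mathcal T_2,\mathcal A\models q(\mathbf a)$ implies $\mathcal T_1,\mathcal A\models q(\mathbf a)$, for all $\mathbf Q$-CQs $q$ and all $\mathbf A$-ABoxes $\mathcal A$ consistent with both TBoxes.

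**Definition 1.** A TBox $\mathcal T'$ is an *$(\mathbf A,\mathbf Q)$-rewriting* of $\mathcal T$ if every $\mathbf A$-ABox consistent with $\mathcal T$ is consistent with $\mathcal T'$, and on these ABoxes the two TBoxes give the same certain answers to all $\mathbf Q$-CQs. It is a *UCQ-rewriting* if the same holds for all $\mathbf Q$-UCQs.

The first condition excludes TBoxes such as $\{\top\sqsubseteq\bot\}$, which are vacuously inseparable from every TBox.

**Example 2.** The second TBox displayed in the introduction is an EL rewriting of the first. For $\mathbf A=\{A,r\}$ and $\mathbf Q=\{B\}$, the TBox $\{\exists r^-.A\sqsubseteq B\}$ has the Horn-ALC rewriting $\{A\sqsubseteq\forall r.B\}$. It has no ELH rewriting, since ELH cannot pass information to successors.

We use the following result as a black box. Assertions $\top(a)$ are covered by adding a fresh concept name to $\mathbf A$.

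**Theorem 3** (Jung et al., 2020, Theorem 20). *There is a polynomial $p$ such that, for Horn-ALCHIF TBoxes $\mathcal T_1,\mathcal T_2$, one can decide in time $2^{2^{p(|\mathcal T_2|\log|\mathcal T_1|)}}$ whether $\mathcal T_1$ $(\mathbf A,\mathbf Q)$-CQ entails $\mathcal T_2$.*

From now on we fix $\mathbf A$, $\mathbf Q$, and a Horn-ALCHIF TBox $\mathcal T$. We count the symbols of $\mathbf A\cup\mathbf Q$ among those of $\mathcal T$. A *consistent ABox* is an $\mathbf A$-ABox that is consistent with $\mathcal T$.

### 2.3 Homomorphisms and Directed Trees

Unless stated otherwise, edges, connectedness, and homomorphisms refer only to the symbols in $\mathbf Q$, and homomorphisms fix individuals. We write $X\to Y$ if there is a homomorphism from $X$ to $Y$. We write $X\to^{\mathrm{fin}}Y$ if every finite subinterpretation of $X$ maps to $Y$, and $X\approx Y$ if this holds in both directions. Thus $X\to^{\mathrm{fin}}Y$ says that every answer to a $\mathbf Q$-CQ in $X$ is an answer in $Y$.

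A *directed tree* is a finitely branching rooted tree in which all edges lead from parent to child. An edge may belong to several role names. For directed trees, $X\le Y$ means that there is a root-preserving homomorphism, and $X|_k$ is the restriction of $X$ to depth at most $k$. Note that a homomorphism between directed trees shifts all depths by the same amount.

**Lemma 4.** *Let $X$ and $Y$ be locally finite, and let $X$ be connected.*

1. *Let $x\in X$ and $y\in Y$. If every finite subinterpretation of $X$ containing $x$ maps to $Y$ with $x\mapsto y$, then so does $X$.*
2. *If $X\to^{\mathrm{fin}}Y$ and $Y$ is a disjoint union of parts with finitely many isomorphism types, then $X\to^{\mathrm{fin}}Y'$ for one of the parts $Y'$.*
3. *If $Y$ is a directed tree, $X\to^{\mathrm{fin}}Y$, and $X\not\to Y$, then for every $n$ there is a subtree $Y'$ rooted at depth $n$ with $X\to^{\mathrm{fin}}Y'$.*

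*Proof.* Point 1 is König's lemma, applied to the homomorphisms from the balls around $x$; see Jung et al. (2020, Lemma 17). If Point 2 failed, we could choose a finite obstruction for each isomorphism type. A finite connected part of $X$ containing all of them would not map to $Y$.

For Point 3, fix $x\in X$. By Point 1 and finite branching, for each $k$ there is a finite part $X_k\ni x$ none of whose homomorphisms sends $x$ to depth at most $k$. Let $X'\ni x$ be connected with $k$ elements. A homomorphism defined on $X'\cup X_{n+k}$ sends all of $X'$ to depth at least $n$. Now apply Point 2. ∎

### 2.4 The Universal Model

Obtain $\mathcal T^\circ$ from $\mathcal T$ by adding $A\sqsubseteq\forall r.B$ whenever $A\sqsubseteq\exists r.B$ and $\mathsf{func}(r)$ are in $\mathcal T$, and then deleting all FAs and all CIs $A\sqsubseteq\bot$. Then $\mathcal T\models\mathcal T^\circ$.

We identify a set of concept names with its conjunction. Let $\mathsf{cl}(S)$ be the set of concept names $B$ of $\mathcal T$ with $\mathcal T^\circ\models S\sqsubseteq B$. A *type* is a set $t$ with $t=\mathsf{cl}(t)$. For a role $r$, put

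$$r[t]=\mathsf{cl}\{B\mid A\sqsubseteq\forall s.B\in\mathcal T^\circ,\ A\in t,\ r\sqsubseteq^*s\}.$$

A CI $\alpha=(A\sqsubseteq\exists r.B)\in\mathcal T$ *applies* to $t$ if $A\in t$. In this case we put $t\alpha=\mathsf{cl}(\{B\}\cup r[t])$. These operations are computable in exponential time.

The tree $\mathcal U_t$ has a root of type $t$. Every element of type $u$ has one child of type $u\alpha$ for each $\alpha=(A\sqsubseteq\exists r.B)$ that applies to $u$. The pair (parent, child) belongs to all roles $s$ with $r\sqsubseteq^*s$.

For an ABox $\mathcal A$, let $\mathsf{tp}_{\mathcal A}$ be the least assignment of types to individuals such that $B\in\mathsf{tp}_{\mathcal A}(a)$ for all $B(a)\in\mathcal A$, and

$$r[\mathsf{tp}_{\mathcal A}(a)]\subseteq\mathsf{tp}_{\mathcal A}(b)\quad\text{and}\quad r^-[\mathsf{tp}_{\mathcal A}(b)]\subseteq\mathsf{tp}_{\mathcal A}(a)\qquad\text{for all } r(a,b)\in\mathcal A.$$

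The *universal model* $\mathcal U_{\mathcal A}$ consists of the role assertions of $\mathcal A$, closed under $\sqsubseteq^*$, with a copy of $\mathcal U_{\mathsf{tp}_{\mathcal A}(a)}$ rooted at each individual $a$. This is the usual chase for $\mathcal T^\circ$. It is a model of $\mathcal T^\circ$ and $\mathcal A$, and it maps into every such model, preserving all symbols. Likewise, $\mathcal U_t$ maps into any model of $\mathcal T^\circ$ at any element that satisfies $t$.

**Lemma 5.** *An ABox $\mathcal A$ is consistent with $\mathcal T$ iff*

- *no type in $\mathcal U_{\mathcal A}$ contains an $A$ with $A\sqsubseteq\bot\in\mathcal T$, and*
- *no individual has two $r$-successors in $\mathcal A$ for a role $r$ with $\mathsf{func}(r)\in\mathcal T$.*

*In this case, the certain answers to any UCQ are its answers in $\mathcal U_{\mathcal A}$.*

The proof is in Appendix A. The *rooted part* $R_{\mathcal A}$ of $\mathcal U_{\mathcal A}$ consists of the elements that are $\mathbf Q$-connected to an individual. The other $\mathbf Q$-components are called *free*. A free component is determined by the type of its topmost element, so there are finitely many up to isomorphism.

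## 3. Model-Theoretic Characterization

We first identify a necessary condition for rewritability. It considers one ABox at a time and requires neither regularity nor uniformity. We then show that it forces universal models to have a very specific form.

### 3.1 Directed TBoxes

**Definition 6.** A *directed forest over* $\mathcal A$ is a $\mathbf Q$-interpretation that consists of

- the individuals of $\mathcal A$, with edges from $a$ to $b$ only if $\mathcal A$ contains some $r(a,b)$;
- a directed tree rooted at each individual;
- further disjoint directed trees, called *free*, of finitely many isomorphism types.

The TBox $\mathcal T$ is *directed* if, for every consistent ABox $\mathcal A$, there is a directed forest $\mathcal F$ over $\mathcal A$ with $\mathcal U_{\mathcal A}\approx\mathcal F$.

**Proposition 7.** *If $\mathcal T$ has a Horn-ALCHF rewriting, then it has an ALCH UCQ-rewriting. If it has an ALCH UCQ-rewriting, then it is directed.*

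*Proof.* If $\mathcal T'$ is a Horn-ALCHF rewriting, then $\mathcal T'^\circ$ is an ALCH TBox. It is a UCQ-rewriting by Lemma 5.

Now let $\mathcal T'$ be an ALCH UCQ-rewriting, with $\forall$ expressed by $\neg$ and $\exists$, and let $\mathcal A$ be consistent. Consider the sentences $q(\mathbf a)$, with $q$ a $\mathbf Q$-CQ, that are false in $\mathcal U_{\mathcal A}$. No finite disjunction of them follows from $\mathcal T'$ and $\mathcal A$. By compactness, there is a model $\mathcal I$ of $\mathcal T'$ and $\mathcal A$ with $\mathcal I\to^{\mathrm{fin}}\mathcal U_{\mathcal A}$.

We unravel $\mathcal I$ into an interpretation $\mathcal F$ in which each element $x$ copies the concept names of some $h(x)\in\mathcal I$. Start with the individuals and the role assertions of $\mathcal A$, closed under the RIs of $\mathcal T'$. For each element $x$ and each subconcept $\exists r.C$ of $\mathcal T'$ true at $h(x)$, take a witness $e$ that depends only on $h(x)$ and $\exists r.C$. Add a child $y$ of $x$, joined to it by $r$ and its superroles. If one of these roles is in $\mathbf Q$, put $h(y)=e$. Otherwise, let $h(y)$ be a fixed representative of the elements that satisfy the same subconcepts of $\mathcal T'$ as $e$.

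By induction, $x$ and $h(x)$ satisfy the same subconcepts. So $\mathcal F$ is a model of $\mathcal T'$ and $\mathcal A$, which gives $\mathcal U_{\mathcal A}\to^{\mathrm{fin}}\mathcal F$. Since $h$ is a $\mathbf Q$-homomorphism, also $\mathcal F\to^{\mathrm{fin}}\mathcal U_{\mathcal A}$. Each free tree is determined by the representative at its root, and there are finitely many representatives. ∎

**Lemma 8.** *Let $\mathcal T$ be directed and $\mathcal A$ consistent. Then:*

- **(O1)** *if $\mathcal U_{\mathcal A}\models s(a,b)$ for individuals $a,b$ and $s\in\mathbf Q$, then $r(a,b)\in\mathcal A$ for a role name $r\sqsubseteq^*s$;*
- **(O2)** *no parent and child in $\mathcal U_{\mathcal A}$ are joined by $\mathbf Q$-edges in both directions.*

*Proof.* Let $\mathcal B$ have the individuals $(a,i)$ with $i\in\mathbb Z_3$. It contains the concept assertions of $a$ at each $(a,i)$, and the assertions $r((a,i),(b,i+1))$ for $r(a,b)\in\mathcal A$. The assignment $\mathsf{tp}_{\mathcal A}$ lifts to an assignment that satisfies the constraints for $\mathcal B$. Conversely, $\mathsf{tp}_{\mathcal B}$ is invariant under $i\mapsto i+1$, so it induces an assignment that satisfies the constraints for $\mathcal A$. Thus $\mathsf{tp}_{\mathcal B}(a,i)=\mathsf{tp}_{\mathcal A}(a)$, and $\mathcal B$ is consistent by Lemma 5.

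If (O1) fails, then $\mathcal U_{\mathcal B}$ has an edge from $(a,1)$ to $(b,0)$. If (O2) fails, it has a directed cycle of length two. Neither maps into a directed forest over $\mathcal B$. ∎

The use of UCQs in Proposition 7 is essential.

**Proposition 9.** *For $\mathbf A=\{S\}$ and $\mathbf Q=\{r,B\}$, there is an ELI TBox that has an ALC rewriting but is not directed. In particular, it has no Horn-ALCHF rewriting.*

*Proof.* Let

$$\begin{aligned}\mathcal T&=\{S\sqsubseteq\exists s.(B\sqcap X\sqcap Y),\ \ X\sqsubseteq\exists r.X,\ \ Y\sqsubseteq\exists r^-.Y\},\\ \mathcal T'&=\{S\sqsubseteq\exists s.X,\ \ X\sqsubseteq\exists r.X,\ \ X\sqsubseteq B\sqcup\forall r.B\sqcup\forall r.\forall r.B\}.\end{aligned}$$

From $S(a)$, the TBox $\mathcal T$ generates a free component $K$ that is a two-sided infinite $r$-path with exactly one $B$. A directed tree $F$ with $K\to^{\mathrm{fin}}F$ contains $B$ at unboundedly large depths, and so at two different depths. Then $F\not\to^{\mathrm{fin}}K$. By Lemma 4(2), $\mathcal T$ is not directed.

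Neither TBox yields a $\mathbf Q$-atom at an individual, or any $\mathbf Q$-atom in the absence of $S$. It therefore suffices to compare connected Boolean CQs on the ABox $\{S(a)\}$. Every model of $\mathcal T'$ and $S(a)$ contains an infinite $r$-walk on which $B$ holds infinitely often. Hence it satisfies all CQs true in $K$.

Conversely, let $q$ be entailed by $\mathcal T'$ and $S(a)$. For every $P\subseteq\mathbb N$ that meets each three consecutive numbers, the $r$-path $\mathbb N$ with $B$ interpreted as $P$ yields a model. So the variables of $q$ have levels, unique up to a shift, that increase by one along each atom. Suppose that $B$ occurs on two levels at distance $\delta>0$.

- For odd $\delta$, let $P$ be the set of even numbers.
- For even $\delta$, let $P=\{n\mid n+\lfloor n/\delta\rfloor\text{ is even}\}$.

In both cases, $P$ meets each three consecutive numbers and has no two members at distance $\delta$. This is a contradiction. So $B$ occurs on at most one level of $q$, and $q$ holds in $K$. ∎

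### 3.2 Cones

For a role $r$, let $\mathbf Q(r)$ be the set of role names $s\in\mathbf Q$ with $r\sqsubseteq^*s$. In the trees built below, an *$r$-edge* is an edge that belongs to exactly these role names. Suppose that $\alpha=(A\sqsubseteq\exists r.B)$ applies to $t$.

- If $\mathbf Q(r)\ne\emptyset$, then $(t,r,t\alpha)$ is a *descent*.
- If $\mathbf Q(r^-)\ne\emptyset$, then $(t\alpha,r^-,t)$ is an *ascent*.

Both follow the direction of $\mathbf Q$-edges. A descent leads from a parent to a child, and an ascent from a child to its parent. Let $D_t$ be the directed tree obtained by unfolding the descents from $t$.

An *ascent path* is a finite or infinite sequence $\pi=t_0r_0t_1r_1\cdots$ in which every $(t_i,r_i,t_{i+1})$ is an ascent. Its suffix starting at $t_i$ is denoted $\pi^i$. We say that $\pi$ *lies in* a part of a universal model if all its types occur there.

The *cone* $C(\pi)$ consists of disjoint copies of the trees $D_{t_i}$, with an $r_i$-edge from the root of the $i$-th copy to the root of the next. These roots form the *spine*. Every subtree of $C(\pi)$ that is rooted off the spine has the form $D_u$. Cones are a directed variant of the models that Jung et al. (2020, Section 4.1) obtain by repeatedly adding predecessors.

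**Lemma 10.**

1. *If $X$ is a universal model or a free component, and $\pi$ lies in $X$, then $C(\pi)\to^{\mathrm{fin}}X$.*
2. *Let $F$ be a directed tree with $F|_k\le C(\pi_k)$ for all $k$. Then $F\le C(\pi)$ for an ascent path $\pi$ each of whose finite prefixes is a prefix of some $\pi_k$. If all $\pi_k$ are infinite, then so is $\pi$.*
3. *Let $K$ be a free component that satisfies (O2), and let $F$ be a directed tree with $F\to^{\mathrm{fin}}K$. Then $F\le C(\pi)$ for some $\pi$ that lies in $K$.*

*Proof.* (1) An element of type $t_n$ has a child of type $t_{n-1}$ that realizes the ascent between these types, and so on down to $t_0$. Hence $C(t_0r_0\cdots t_n)\to X$ for every $n$.

(2) There are finitely many ascents. So there is a subsequence of the $\pi_k$ in which, for each $n$, the first $n$ steps (or the whole path, if it is shorter) are eventually constant. Let $\pi$ be the limit. Since $C(\pi)|_n$ depends only on the first $n$ steps, $F|_n\le C(\pi)$ for all $n$. Apply Lemma 4(1).

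(3) Map $F|_k$ into $K$ and let $e$ be the image of the root. By (O2), a directed path from $e$ first ascends and then descends. The elements reachable from $e$ therefore form the cone of the maximal ascent path taken by $e$ and its ancestors in $K$. Apply Point 2. ∎

### 3.3 Selecting Cones

There can be uncountably many cones. We now select exponentially many that suffice. Let $N$ be the number of types, and regard the ascents as the edges of a directed graph on the types. A *layering* is a sequence $(L_i)_{i\in I}$ of non-empty sets of types, of one of two kinds.

- A *linear* layering is given by a type $u$ and a number $m<N$. Here $I=\{0,\dots,m\}$, and $L_i$ contains the types that reach $u$ by exactly $m-i$ ascents.
- A *cyclic* layering is given by a strongly connected component $H$ that contains a cycle. Let $p$ be the greatest common divisor of the cycle lengths in $H$. Here $I=\mathbb N$, and $L_0,L_1,\dots$ lists the $p$ cyclic classes of $H$ periodically, so that ascents within $H$ lead from $L_i$ to $L_{i+1}$.

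In the cyclic case we use a standard property of cyclic classes: if $m-i$ is large enough, then every type in $L_i$ reaches every type in $L_m$ by exactly $m-i$ ascents.

A *thread* of a layering is an ascent path with types $t_i\in L_i$ for all $i\in I$. If one thread lies in a free component, then all threads do, because the types of a component are closed under taking ascents backwards.

The *merged tree* $M_0$ of a layering has a spine $(x_i)_{i\in I}$. At $x_i$ it has a copy of $D_u$ for every $u\in L_i$, with the roots of these copies identified with $x_i$. The edge from $x_i$ to $x_{i+1}$ carries the union of the sets $\mathbf Q(r)$ over all ascents $(u,r,u')$ with $u\in L_i$ and $u'\in L_{i+1}$. Let $M_i$ be the subtree rooted at $x_i$. Every thread $\pi$ satisfies

$$C(\pi^i)\le M_i. \tag{1}$$

For cyclic layerings, moreover, $M_{i+p}\cong M_i$.

Write $[u,r,Y]$ for the tree obtained from $D_u$ by attaching $Y$ below the root with an $r$-edge. Thus $C(\pi^i)=[t_i,r_i,C(\pi^{i+1})]$. A thread is *tight* if each of its steps satisfies

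$$M_i\le[t_i,r_i,M_{i+1}].$$

**Lemma 11.** *Fix a layering.*

1. *If $\pi$ is a tight thread, then $M_0\le C(\pi)$.*
2. *If a thread lies in a free component $K$, and $K\to^{\mathrm{fin}}F$ for a directed tree $F$, then $M_0\to^{\mathrm{fin}}F$.*

*Proof.* (1) In the linear case, use downward induction from $M_m=D_u=C(\pi^m)$. In the cyclic case, applying tightness $k+1$ times gives $M_0|_k\le C(\pi)$, and Lemma 4(1) applies.

(2) Fix $k$. In the linear case, let $u$ and $m$ be the parameters of the layering. In the cyclic case, choose $m>k$ and $u\in L_m$ such that, for all $i\le k$, every type in $L_i$ reaches $u$ by exactly $m-i$ ascents.

Take an element $e\in K$ of type $u$. Let $E_i$ be the finite set of descendants of $e$ that reach $e$ by $m-i$ ascents. For $i\le\min(k,m)$, the set $E_i$ contains an element of each type in $L_i$. For $i<\min(k,m)$, each ascent from $L_i$ to $L_{i+1}$ is realized between $E_i$ and $E_{i+1}$.

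Map $E_0\cup\dots\cup E_m$, together with all elements reachable from these sets by at most $k$ descents, into $F$. Elements of $F$ have at most one predecessor. Hence all of $E_i$ is sent to the $(m-i)$-th ancestor of the image of $e$. This is the familiar fork elimination argument (Lutz, 2008). Sending $x_i$ to that ancestor yields $M_0|_k\to F$. ∎

For every layering that has a tight thread, choose one, and let $\Pi$ be the set of chosen threads. For a cyclic layering, the tightness of a step depends only on the ascent used. An infinite tight thread then contains a simple cycle of tight ascents, and this cycle meets $L_0$. We choose a thread that repeats such a cycle.

Thus $|\Pi|\le N^2+N$, and each member of $\Pi$ either has fewer than $N$ steps or is periodic with period at most $N$. All trees involved are unfoldings of graphs with $O(N)$ nodes, so tightness of a step is a simulation test. Finding a tight thread is a search for a path or a cycle. Hence $\Pi$ can be computed in time exponential in $|\mathcal T|$.

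The following structure theorem is the main step.

**Proposition 12.** *Let $K$ be a free component that satisfies (O2), and let $K\approx F$ for a directed tree $F$. Then $K\approx C(\pi)$ for some $\pi\in\Pi$ that lies in $K$.*

*Proof.* By Lemmas 10(1) and 11(1), it suffices to find a layering with $K\to^{\mathrm{fin}}M_0$ that has a tight thread lying in $K$. If $K\to^{\mathrm{fin}}D_u$ for a type $u$ that occurs in $K$, take the linear layering given by $u$ and $m=0$. We may therefore assume that

$$K\not\to^{\mathrm{fin}}D_u\quad\text{for all types $u$ that occur in $K$.}\tag{2}$$

By Points 1 and 3 of Lemma 10, $K\approx C(\pi)$ for some $\pi=t_0r_0t_1\cdots$ that lies in $K$. We make two observations about any such $\pi$.

(a) If $\pi$ repeats a type, then $K\not\to C(\pi)$. Indeed, an element of that type is then the endpoint of arbitrarily long directed paths, and no element of a directed tree is.

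(b) If $\pi$ is a thread of a layering, then $K\approx M_0$. Indeed, (1) and Lemma 11(2) give $K\to^{\mathrm{fin}}C(\pi)\le M_0\to^{\mathrm{fin}}F\to^{\mathrm{fin}}K$.

*Case 1: $\pi$ can be chosen finite.* Choose it with the least number $m$ of steps. All subtrees of $C(\pi)$ rooted at depth $m+1$ have the form $D_u$. By (2) and Lemma 4(3), every connected, locally finite $X\approx K$ therefore satisfies $X\to C(\pi)$.

Taking $X=K$ and using (a), we get $m<N$. So $\pi$ is a thread of the linear layering given by $t_m$ and $m$. Taking $X=M_0$ and using (b), we get a homomorphism $g\colon M_0\to C(\pi)$. Let $\iota\colon C(\pi)\to M_0$ be the natural map.

The map $g$ preserves the root. Otherwise $g\iota$ would increase all depths, and $(g\iota)^{m+1}$ would send $C(\pi)$ into some $D_u$, contradicting (2).

The map $g$ also preserves the spine. Otherwise, let $x_{j+1}$ be the first spine element that is mapped off the spine. Its image is a child of the root of $D_{t_j}$. The identity on $D_{t_j}$, together with $g\iota$ on $C(\pi^{j+1})$, then shows that $C(\pi^j)\le D_{t_j}$. Hence $C(\pi)\approx C(t_0r_0\cdots t_j)$, contradicting the minimality of $m$.

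It follows that, for all $i<m$,

$$M_i\le C(\pi^i)=[t_i,r_i,C(\pi^{i+1})]\le[t_i,r_i,M_{i+1}].$$

So $\pi$ is tight.

*Case 2: $\pi$ is infinite.* By (a), (2), and Lemma 4(3), we have $K\approx C(\pi^n)$ for every $n$. Some suffix of $\pi$ stays in one strongly connected component $H$. We may thus assume that $\pi$ is a thread of the cyclic layering of $H$. By (b), $K\approx M_0$, and so $M_0\to^{\mathrm{fin}}C(\pi)$.

By (2), for large $k$ the tree $M_0|_k$ maps into none of the finitely many $D_u$ with $u$ in $K$. A homomorphism $M_0|_k\to C(\pi)$ must then send the root to the spine. So $M_0|_k\le C(\pi^{n_k})$ for some $n_k$. Lemma 10(2) provides an infinite ascent path $\sigma=u_0s_0u_1\cdots$ in $H$ and a root-preserving homomorphism $g\colon M_0\to C(\sigma)$.

The map $g$ preserves the spine. Otherwise some $M_i$ would map into a tree $D_u$, and since $M_i$ contains a copy of $M_0$, this would contradict (2). Let $u_0\in L_d$. Then, for all $i$,

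$$M_i\le C(\sigma^i)\le M_{i+d}.$$

Applying the inequality $M_j\le M_{j+d}$ a further $p-1$ times gives $M_{i+d}\le M_{i+pd}\cong M_i$. Consequently,

$$M_{i+d}\le M_i\le C(\sigma^i)=[u_i,s_i,C(\sigma^{i+1})]\le[u_i,s_i,M_{i+d+1}].$$

Any suffix of $\sigma$ that starts in $L_0$ is therefore a tight thread. ∎

### 3.4 The Characterization

Let $R^\downarrow_{\mathcal A}$ consist of the individuals of $\mathcal U_{\mathcal A}$, the $\mathbf Q$-edges between them, and the tree $D_{\mathsf{tp}_{\mathcal A}(a)}$ at each individual $a$. Let $\mathcal F_{\mathcal A}$ be the disjoint union of $R^\downarrow_{\mathcal A}$ and the cones of all $\pi\in\Pi$ that lie in $\mathcal U_{\mathcal A}$.

**Theorem 13.** *The TBox $\mathcal T$ is directed iff every consistent ABox $\mathcal A$ satisfies (O1) and $\mathcal U_{\mathcal A}\to^{\mathrm{fin}}\mathcal F_{\mathcal A}$.*

*Proof.* "⇐". By (O1), $\mathcal F_{\mathcal A}$ is a directed forest over $\mathcal A$. By Lemma 10(1), $\mathcal F_{\mathcal A}\to^{\mathrm{fin}}\mathcal U_{\mathcal A}$.

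"⇒". Lemma 8 gives (O1) and (O2). Let $\mathcal F\approx\mathcal U_{\mathcal A}$ be a directed forest, and let $F_0$ be $\mathcal F$ without its free trees. Since individuals are fixed, Lemma 4(1), applied to each component, gives $R_{\mathcal A}\to F_0\to R_{\mathcal A}$. Every element of $F_0$ is reachable from an individual by a directed path, and hence so is its image. By (O2), the image of $F_0$ lies in $R^\downarrow_{\mathcal A}$. Thus $R_{\mathcal A}\to R^\downarrow_{\mathcal A}$.

It remains to consider a free component $K$ with $K\not\to^{\mathrm{fin}}R_{\mathcal A}$. Among the free components $K'$ with $K\to^{\mathrm{fin}}K'$, choose one that is maximal for the preorder $\to^{\mathrm{fin}}$. This is possible because there are finitely many isomorphism types. Applying Lemma 4(2) twice gives

$$K'\to^{\mathrm{fin}}F\to^{\mathrm{fin}}K''$$

for a free tree $F$ of $\mathcal F$ and a free component $K''$. Here the alternatives $F_0$ and $R_{\mathcal A}$ are excluded by the assumption on $K$. By maximality, $K''\to^{\mathrm{fin}}K'$, so $K'\approx F$. Proposition 12 now gives $K\to^{\mathrm{fin}}K'\approx C(\pi)$ for a cone $C(\pi)$ of $\mathcal F_{\mathcal A}$. ∎

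## 4. Constructing Rewritings

In this section we prove the following two theorems.

**Theorem 14.** *Given a Horn-ALCHIF TBox $\mathcal T$ and signatures $\mathbf A,\mathbf Q$, one can compute in polynomial time a Horn-ALCH TBox $\mathcal T^P$ such that the following are equivalent:*

1. *$\mathcal T$ has a Horn-ALCHF rewriting;*
2. *$\mathcal T$ has an ALCH UCQ-rewriting;*
3. *$\mathcal T$ is directed;*
4. *$\mathcal T^P$ is a rewriting of $\mathcal T$.*

*If $\mathcal T$ has no RIs, then $\mathcal T^P$ is a Horn-ALC TBox.*

**Theorem 15.** *Given the same input, one can compute in exponential time an ELH TBox $\mathcal T^E$ such that $\mathcal T$ has an ELH rewriting iff $\mathcal T^E$ is one. If $\mathcal T$ has no RIs, then $\mathcal T^E$ is an EL TBox.*

None of our candidates contains $\bot$ or FAs, so they are consistent with every ABox. Call a candidate *sound* if, on consistent ABoxes, all its certain answers to $\mathbf Q$-CQs are certain answers for $\mathcal T$. A sound candidate is a rewriting iff it $(\mathbf A,\mathbf Q)$-CQ entails $\mathcal T$. This in turn holds iff $\mathcal U_{\mathcal A}\to^{\mathrm{fin}}\mathcal V$ for all consistent $\mathcal A$ and all models $\mathcal V$ of $\mathcal A$ and the candidate.

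### 4.1 Rewriting into Horn-ALCH

We begin with a candidate of exponential size. For a role name $r$, put $\hat r=r$. For an inverse role $r$, let $\hat r$ be a fresh role name. The TBox $\mathcal T^\to$ contains

- the CIs of $\mathcal T^\circ$ that mention no role;
- $A\sqsubseteq\exists\hat r.B$ for every $A\sqsubseteq\exists r.B\in\mathcal T$;
- $\hat r\sqsubseteq s$ for every role $r$ and role name $s\ne r$ with $r\sqsubseteq^*s$;
- for every $A\sqsubseteq\forall s.B\in\mathcal T^\circ$, the CIs $A\sqsubseteq\forall\hat r.B$ for all $r\sqsubseteq^*s$, and $\exists\hat r.A\sqsubseteq B$ for all $r$ with $r^-\sqsubseteq^*s$.

This is essentially the standard polynomial encoding of inverse roles. It preserves types and descents, but loses the ascents.

We compensate by generating cones. The *anchor* of $\pi=t_0r_0t_1\cdots\in\Pi$ is its last type if $\pi$ is finite, and its first type if $\pi$ is periodic. Take a fresh role name $w$ and fresh concept names $Z_{\pi,i}$, where $i$ is read modulo the period if $\pi$ is periodic. The *spine CIs* are

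$$\mathsf{anchor}(\pi)\sqsubseteq\exists w.Z_{\pi,0},\qquad Z_{\pi,i}\sqsubseteq t_i,\qquad Z_{\pi,i}\sqsubseteq\exists\hat r_i.Z_{\pi,i+1}.$$

The last CI is omitted at the end of a finite path. Let $\mathcal T^H$ consist of $\mathcal T^\to$ and the spine CIs for all $\pi\in\Pi$.

**Lemma 16.** *The TBox $\mathcal T^H$ is sound. If $\mathcal T$ is directed, then $\mathcal T^H$ is a rewriting of $\mathcal T$.*

*Proof.* Let $\mathcal A$ be consistent. Suppose that the anchor $u$ of $\pi\in\Pi$ is satisfied in $\mathcal U_{\mathcal A}$. Then $\mathcal U_u$ maps into $\mathcal U_{\mathcal A}$, preserving all symbols. So every finite prefix of $\pi$ is realized by elements $e_i$ such that $e_i$ satisfies $t_i$ and $(e_i,e_{i+1})$ is in $r_i$. By compactness, the first-order theory of $\mathcal U_{\mathcal A}$, with the individuals as constants, has a model $\mathcal M$ in which every such $\pi$ is realized in full.

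In $\mathcal M$, interpret $\hat r$ as $r$ and $w$ as the total relation. Interpret $Z_{\pi,i}$ as the set of elements at position $i$ of the chosen realization of $\pi$, and as empty if the anchor is not satisfied. Since $\mathcal M\models\mathcal T^\circ$, this yields a model of $\mathcal T^H$ and $\mathcal A$. It satisfies the same $\mathbf Q$-CQs as $\mathcal U_{\mathcal A}$, which proves soundness.

Now let $\mathcal T$ be directed, and let $\mathcal V$ be a model of $\mathcal T^H$ and $\mathcal A$. Reinterpreting each role name $s$ of $\mathcal T$ as

$$\bigcup_{r\sqsubseteq^*s}\hat r^{\mathcal V}\ \cup\bigcup_{r^-\sqsubseteq^*s}(\hat r^{\mathcal V})^{-1}$$

gives a model of $\mathcal T^\circ$. Hence the concept names of $\mathcal T$ that hold at any element of $\mathcal V$ form a type. By the CIs of $\mathcal T^\to$, each individual $a$ then satisfies $\mathsf{tp}_{\mathcal A}(a)$ in $\mathcal V$, and $\mathcal V$ satisfies

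$$t\sqsubseteq\exists\hat r.\,t\alpha\qquad\text{whenever $\alpha=(A\sqsubseteq\exists r.B)$ applies to $t$.}\tag{3}$$

By (3) and the RIs, $D_t$ maps into $\mathcal V$ at every element that satisfies $t$. Together with (O1), this gives $R^\downarrow_{\mathcal A}\to\mathcal V$. Also by (3), every type that occurs in $\mathcal U_{\mathcal A}$ is satisfied in $\mathcal V$. The spine CIs thus give $C(\pi)\to\mathcal V$ for all $\pi\in\Pi$ that lie in $\mathcal U_{\mathcal A}$. So $\mathcal F_{\mathcal A}\to\mathcal V$, and Theorem 13 applies. ∎

### 4.2 Reducing the Size

There are exponentially many spine CIs. However, they are computed in exponential time, and a Horn-ALC TBox can carry out this computation itself. The following lemma is proved in Appendix B.

**Lemma 17.** *Suppose that each input $z$ comes with a polynomial-time computable list of concept names, and with a set $\Gamma_z$ of CIs $A_1\sqcap\dots\sqcap A_k\sqsubseteq B$ over these names. Suppose also that membership in $\Gamma_z$ is decidable in time exponential in $|z|$. Then one can compute in polynomial time a Horn-ALC TBox $\mathcal G_z$ without $\bot$ such that $\mathcal G_z\models\Gamma_z$, and every countably infinite model of $\Gamma_z$ can be expanded to a model of $\mathcal G_z$ by interpreting fresh symbols.*

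*Proof of Theorem 14.* Number the spine positions $(\pi,i)$ by bit strings of a polynomial length $\ell\ge1$. For $1\le k\le\ell$ and $b\in\{0,1\}$, take fresh concept names $G_{k,b}$, $V_{k,b}$, and $W_{k,b}$. They hold a guessed position, the current position, and the next position, respectively. Write $G[\pi,i]$, $V[\pi,i]$, and $W[\pi,i]$ for the conjunctions that express the number of $(\pi,i)$. All other new symbols below are also fresh.

Let $\mathcal T^*$ consist of $\mathcal T^\to$ and the following CIs. Here $B$ ranges over the concept names of $\mathcal T$, and $r$ over its roles.

(i) Every element generates all bit strings and passes its concept names to them:

$$\begin{gathered}\top\sqsubseteq\exists v.H_0,\qquad H_{k-1}\sqsubseteq\exists v'.(H_k\sqcap G_{k,b}),\qquad G_{k,b}\sqsubseteq\forall v'.G_{k,b},\\ B\sqsubseteq\forall v.B',\qquad B'\sqsubseteq\forall v'.B'.\end{gathered}$$

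(ii) Spines are started and continued:

$$\mathsf{Go}\sqsubseteq\exists w.\mathsf{On},\qquad G_{k,b}\sqsubseteq\forall w.V_{k,b},\qquad E_r\sqsubseteq\exists\hat r.\mathsf{On},\qquad W_{k,b}\sqsubseteq\forall\hat r.(\neg\mathsf{On}\sqcup V_{k,b}).$$

(iii) The content of $\Pi$ is supplied by CIs without roles:

$$G[\pi,0]\sqcap\{B'\mid B\in\mathsf{anchor}(\pi)\}\sqsubseteq\mathsf{Go},\qquad V[\pi,i]\sqsubseteq t_i,\qquad V[\pi,i]\sqsubseteq E_{r_i}\sqcap W[\pi,i+1].$$

The last CI is again omitted at the end of a finite path.

We claim that $\mathcal T^*$ and $\mathcal T^H$ give the same answers to $\mathbf Q$-CQs on every $\mathbf A$-ABox $\mathcal A$. For one direction, a model of $\mathcal T^*$ becomes a model of $\mathcal T^H$ when $Z_{\pi,i}$ is interpreted as $V[\pi,i]$ and $w$ as the total relation.

For the other direction, take countably many disjoint copies of the universal model of $\mathcal T^H$ and $\mathcal A$, keeping the individuals in the first copy. This adds no answers. In this interpretation, only anonymous elements carry a name $Z_{\pi,i}$, and each carries at most one. If an element carries $Z_{\pi,i}$, then any $\hat r$-successor of it that carries a $Z$-name carries $Z_{\pi,i+1}$.

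Let $\mathsf{On}$ hold at the elements that carry a $Z$-name, and give them the names $V_{k,b}$, $W_{k,b}$, and $E_r$ of their position. The domain is countably infinite, so we can assign to the elements $d$ pairwise disjoint finite sets that serve as the nodes of their trees in (i). Label these nodes with just the new names that (i) and (iii) require. Finally, reinterpret $w$. A leaf in the tree of $d$ that satisfies $\mathsf{Go}$ and $G[\pi,0]$ is linked to the $Z_{\pi,0}$-child of $d$, which exists because $d$ satisfies the anchor of $\pi$. The result is a model of $\mathcal T^*$ and $\mathcal A$ with the same $\mathbf Q$-reduct. This proves the claim.

Only (iii) has exponential size. After its right-hand sides are split, it meets the assumptions of Lemma 17. Let $\mathcal T^P$ be $\mathcal T^*$ with (iii) replaced by the TBox from that lemma. Then $\mathcal T^P\models\mathcal T^*$, and the model just constructed expands to a model of $\mathcal T^P$. So $\mathcal T^P$ gives the same answers as $\mathcal T^H$.

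Lemma 16 now yields (3) ⇒ (4). The implication (4) ⇒ (1) is trivial, and Proposition 7 gives (1) ⇒ (2) ⇒ (3). If $\mathcal T$ has no RIs, then none are introduced. ∎

### 4.3 Rewriting into ELH

An ELH TBox sees only what lies below an individual. Let $\mathcal A^k_a$ be the *forward unraveling* of $\mathcal A$ at $a$ up to depth $k$. Its individuals are the sequences $a_0r_1a_1\cdots r_na_n$ with $n\le k$, $a_0=a$, and $r_i(a_{i-1},a_i)\in\mathcal A$ for all $i$. Each sequence carries $\top$ and the concept assertions of $a_n$. For $n>0$, it is an $r_n$-successor of its prefix $a_0r_1\cdots a_{n-1}$.

The projection onto last elements extends to a homomorphism $\mathcal U_{\mathcal A^k_a}\to\mathcal U_{\mathcal A}$ that renames individuals and preserves all symbols. Unraveling creates no violations of FAs. By Lemma 5, $\mathcal A^k_a$ is therefore consistent whenever $\mathcal A$ is.

Even on $\mathcal A^k_a$, the TBox $\mathcal T$ may send information down and then up again. We summarize such excursions as one does when simulating two-way automata by one-way automata. For types $t,u$, a fresh name $X_{t,u}$ stands for "if $t$ holds here, then $u$ holds here". A fresh name $Y_{t,u}$ stands for "if $t$ holds here, then $u$ holds somewhere". Let $o=\mathsf{cl}(\emptyset)$.

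The TBox $\mathcal T^E$ consists of the RIs of $\mathcal T^\to$, the spine CIs, the CIs (3), and the following CIs, for all types $t,u,v$ and all concept names $B$ and role names $r$ in $\mathbf A$:

$$\begin{gathered}\top\sqsubseteq X_{t,t},\qquad B\sqsubseteq X_{t,\mathsf{cl}(t\cup\{B\})},\qquad X_{t,u}\sqcap X_{u,v}\sqsubseteq X_{t,v},\qquad\exists r.X_{r[t],u}\sqsubseteq X_{t,\mathsf{cl}(t\cup r^-[u])},\\ X_{t,u}\sqsubseteq Y_{t,u},\qquad X_{t,u}\sqcap\exists r.Y_{r[u],v}\sqsubseteq Y_{t,v},\qquad X_{o,t}\sqsubseteq t,\qquad Y_{o,t}\sqsubseteq\exists w.t.\end{gathered}$$

The following lemma is proved in Appendix C.

**Lemma 18.** *Let $\mathcal V$ be a model of $\mathcal T^E$ and an $\mathbf A$-ABox $\mathcal A$, and let $\mathcal B=\mathcal A^k_a$. Then $a$ satisfies $\mathsf{tp}_{\mathcal B}(a)$ in $\mathcal V$, and every type that occurs in $\mathcal U_{\mathcal B}$ is satisfied in $\mathcal V$.*

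*Proof of Theorem 15.* In the model $\mathcal M$ from the proof of Lemma 16, interpret $X_{t,u}$ as $\neg t\sqcup u$ and $Y_{t,u}$ as $\neg t\sqcup\exists w.u$. All CIs of $\mathcal T^E$ then hold, so $\mathcal T^E$ is sound.

Suppose that $\mathcal T'$ is an ELH rewriting. Then $\mathcal T$ is directed. We mark the types and universal models of $\mathcal T'$ with a prime, so that $\mathcal U_{\mathcal B}\approx\mathcal U'_{\mathcal B}$ for all consistent $\mathcal B$. In ELH, the constraints that define $\mathsf{tp}'$ pass information only from successors to predecessors. This has two consequences.

(a) For all large $k$, $\mathsf{tp}'_{\mathcal A}(a)=\mathsf{tp}'_{\mathcal A^k_a}(a)$.

(b) Let $\mathcal B_c$ be the subtree of a forward unraveling $\mathcal B$ rooted at an individual $c$. A directed tree that maps into $\mathcal U'_{\mathcal B}$ at $c$ also maps into $\mathcal U'_{\mathcal B_c}$ at $c$.

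Let $\mathcal A$ be consistent, and let $\mathcal V$ be a model of $\mathcal T^E$ and $\mathcal A$. It suffices to show that $\mathcal U'_{\mathcal A}\to^{\mathrm{fin}}\mathcal V$.

**Claim.** For all $a$ and $k$, a finite directed tree $F$ that maps into $\mathcal U_{\mathcal A^k_a}$ at $a$ also maps into $\mathcal V$ at $a$.

We use induction on the depth of $F$. Put $\mathcal B=\mathcal A^k_a$. By Lemma 18 and (3), the tree $D_{\mathsf{tp}_{\mathcal B}(a)}$ maps into $\mathcal V$ at $a$. This takes care of the concept names at the root of $F$. By (O2), it also takes care of every child of the root that is sent to an anonymous element, together with its subtree.

Now consider a child, with subtree $F'$, that is sent to an individual $c$. By (O1), $c$ is a sequence $a\,r\,b$ with $r(a,b)\in\mathcal A$, and the edge to the child carries only role names from $\mathbf Q(r)$. These hold between $a$ and $b$ in $\mathcal V$. The tree $F'$ maps at $c$ into $\mathcal U_{\mathcal B}$, hence into $\mathcal U'_{\mathcal B}$, hence by (b) into $\mathcal U'_{\mathcal B_c}$, and hence into $\mathcal U_{\mathcal B_c}$. Since $\mathcal B_c\cong\mathcal A^{k-1}_b$, the induction hypothesis maps $F'$ into $\mathcal V$ at $b$. This proves the claim.

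Let $R'$ be the rooted part of $\mathcal U'_{\mathcal A}$. Its edges between individuals are those of $\mathcal U_{\mathcal A}$, so they hold in $\mathcal V$ by (O1). By (a), each truncation of the tree of $R'$ at an individual $a$ maps at $a$ into $\mathcal U'_{\mathcal A^k_a}\approx\mathcal U_{\mathcal A^k_a}$, for large $k$. The claim thus gives $R'\to^{\mathrm{fin}}\mathcal V$. As in the proof of Theorem 13 we have $R_{\mathcal A}\to R'$, so also $R_{\mathcal A}\to^{\mathrm{fin}}\mathcal V$.

Finally, let $F$ be a free component of $\mathcal U'_{\mathcal A}$. By (a), it also occurs in $\mathcal U'_{\mathcal B}$ for some $\mathcal B=\mathcal A^k_a$. Theorem 13 gives $F\to^{\mathrm{fin}}\mathcal U_{\mathcal B}\to^{\mathrm{fin}}\mathcal F_{\mathcal B}$. The part $R^\downarrow_{\mathcal B}$ projects into $R_{\mathcal A}$. The cones of $\mathcal F_{\mathcal B}$ map into $\mathcal V$, because their anchors are satisfied there by Lemma 18. Since $F$ contains no individuals, we obtain $F\to^{\mathrm{fin}}\mathcal V$. ∎

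## 5. Decidability and Complexity

**Theorem 19.** *Let $\mathcal L$ be a DL between ELI and Horn-ALCHIF. For each of the targets Horn-ALCHF, Horn-ALCH, and ELH, it is 2ExpTime-complete to decide whether a given $\mathcal L$-TBox has an $(\mathbf A,\mathbf Q)$-rewriting in the target. If $\mathcal L$ has no RIs, the same holds for the targets Horn-ALC and EL. Hardness holds for a fixed signature $\mathbf A=\mathbf Q$.*

For the upper bounds, compute $\mathcal T^H$ or $\mathcal T^E$ and test whether it $(\mathbf A,\mathbf Q)$-CQ entails $\mathcal T$. This is correct by Section 4. The candidate has exponential size, but it plays the role of $\mathcal T_1$ in Theorem 3. The test therefore takes double exponential time.

For the lower bounds, we reduce from the word problem of an exponentially space-bounded alternating Turing machine (Chandra, Kozen, & Stockmeyer, 1981). The ABox describes a computation tree, and a free component maps into it iff some tape cell is copied incorrectly. This idea comes from the lower bound of Botoeva et al. (2019) for CQ entailment in Horn-ALC. We make the component end in a fork, which an inverse-free TBox cannot reproduce.

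### 5.1 Computation Trees

Fix a machine $\mathfrak M$ with a 2ExpTime-hard word problem. On input $x$ it uses at most $L=2^n>|x|$ cells, where $n$ is polynomial in $|x|$. We assume that its initial state is existential, and that each non-halting configuration $c$ has two successors $\mathsf{succ}_0(c)$ and $\mathsf{succ}_1(c)$. Configurations are words of any length in which exactly one letter carries the head and the state. The successor $\mathsf{succ}_j(c)$ has the same length as $c$, and is undefined if the head would leave the word.

A *block tree* is a finite tree of *blocks*. Each block is a path of *cells* that spells a configuration, and child blocks are attached to the last cell of their parent. The root block spells the initial configuration on $x$, padded with any number of blanks. A block that spells $c$ is of one of two kinds.

- It is *final*. Then $c$ is accepting and the block has no children.
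- It has a *choice* $j$ for which $\mathsf{succ}_j(c)$ is defined. If $\mathsf{succ}_j(c)$ is universal, the block has two children, with choices $0$ and $1$. Otherwise it has one child.

We require no relation between $c$ and the configurations spelled by the children.

The *content* of a cell consists of its letter and a flag. The flag is 2 at the first cell of each child of the root block, 1 at the first cell of every other block, and 0 elsewhere. Every cell of a block with choice $j$ also has a *prediction*. This is the content that the corresponding cell of a child block would have if the child spelled $\mathsf{succ}_j(c)$.

A block tree is *faithful* if every branch through a cell with a prediction continues for at least $L$ more cells, and has the predicted content exactly $L$ cells later.

**Lemma 20.** *A faithful block tree exists iff $\mathfrak M$ accepts $x$.*

*Proof.* An accepting computation, written with configurations of length $L$, yields a faithful block tree.

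Conversely, consider a faithful tree. Its first cell predicts flag 2, so the root block has length $L$. Suppose that a block of length $L$ spells $c$ and has choice $j$. By the predictions, including the flags, each child has at least $L$ cells, and its first $L$ cells spell $\mathsf{succ}_j(c)$. If the child is final, its only head is among these cells, so $\mathsf{succ}_j(c)$ is accepting. Otherwise its first cell predicts flag 1, so it has length exactly $L$. By induction, the tree describes an accepting computation. ∎

### 5.2 The Reduction

Let $\mathbf A=\mathbf Q=\{r,\mathsf P_1,\mathsf P_2,\mathsf N,\mathsf E\}$. Pad the set $\Omega$ of possible contents so that its size is a power of two, and put $d=|\Omega|\cdot L$.

The *encoding* of a block tree is the following ABox, which is a directed $r$-tree. Each cell is replaced by a path with one individual for each $\omega\in\Omega$, in a fixed order. This individual carries $\mathsf P_1$ and $\mathsf P_2$ if the cell predicts $\omega$. It carries $\mathsf N$ if the content of the cell is not $\omega$. The leaves carry $\mathsf E$.

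The encodings are recognized by a nondeterministic tree automaton of size polynomial in $|x|$. It needs to store only the position within a cell, a window of three letters, a bounded amount of information about the current block and its head, and a position in $x$.

Let $\mathcal T_0$ be the EL TBox that contains $\mathsf E\sqsubseteq\exists r.J$, the CI $J\sqsubseteq\mathsf N\sqcap\exists r.J$, and

$$S\sqcap\exists r.A_{q_1}\sqcap\dots\sqcap\exists r.A_{q_l}\sqsubseteq A_q$$

for each transition that assigns state $q$ to a node with label set $S$ and children in states $q_1,\dots,q_l$. Here $l\le2$, and $\mathsf E\in S$ if $l=0$. In addition, $\mathcal T_0$ contains $A_q\sqsubseteq\mathsf{Acc}$ for all accepting states $q$. Thus $\mathcal T_0$ attaches an infinite path of $\mathsf N$-elements to each $\mathsf E$-individual. It derives $\mathsf{Acc}$ only at individuals, and it does so at $a$ iff some encoding maps into the ABox with its root sent to $a$.

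Consider the concepts

$$\mathsf{Bad}=\mathsf P_1\sqcap\mathsf P_2\sqcap\exists r^d.\mathsf N\qquad\text{and}\qquad\mathsf{Fork}=\exists r^-.\mathsf P_1\sqcap\exists r^-.\mathsf P_2\sqcap\exists r^{d-1}.\mathsf N,$$

where $\exists r^k$ abbreviates $k$ nested restrictions. An encoding, with the infinite paths attached, contains an instance of $\mathsf{Bad}$ iff its block tree is not faithful. An instance of $\mathsf{Bad}$ always gives an instance of $\mathsf{Fork}$. The converse holds in interpretations where every element has at most one $r$-predecessor.

Let $\mathcal T$ be $\mathcal T_0\cup\{\mathsf{Acc}\sqsubseteq\exists s.\mathsf{Fork}\}$, with $s$ fresh. To keep its size polynomial, replace the conjunct $\exists r^{d-1}.\mathsf N$ by the conjunction of fresh names $C_{i,0}$ for $i<\log d$. Then add the usual binary counter:

$$\begin{gathered}C_{i,0}\sqsubseteq\exists r.\top,\qquad\{C_{i,1}\mid i<\log d\}\sqsubseteq\mathsf N,\\ C_{i,b}\sqcap\{C_{j,1}\mid j<i\}\sqsubseteq\forall r.C_{i,1-b},\qquad C_{i,b}\sqcap C_{j,0}\sqsubseteq\forall r.C_{i,b}\quad(j<i).\end{gathered}$$

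The result is an ELI TBox. Over $\mathbf Q$, its universal model is that of $\mathcal T_0$, together with one free component for each instance of $\mathsf{Acc}$. Each such component is homomorphically equivalent to the tree of $\mathsf{Fork}$.

Suppose that $\mathfrak M$ rejects $x$. Whenever $\mathsf{Acc}$ is derived, the encoding of an unfaithful block tree maps into the ABox. So $\mathsf{Bad}$, and hence $\mathsf{Fork}$, already has an instance in the universal model of $\mathcal T_0$. Therefore $\mathcal T_0$ is an EL rewriting of $\mathcal T$.

Suppose that $\mathfrak M$ accepts $x$, and let $\mathcal A$ encode a faithful block tree. Then $\mathcal T$ and $\mathcal A$ entail the CQ $\exists y\,\mathsf{Fork}(y)$, but not the CQ $\exists y\,\mathsf{Bad}(y)$. In the universal model of $\mathcal A$ and any Horn-ALCHF TBox, every element has at most one predecessor, so there the first query implies the second. Hence $\mathcal T$ has no Horn-ALCHF rewriting.

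All targets in Theorem 19 lie between EL and Horn-ALCHF, and 2ExpTime is closed under complement. This completes the proof of Theorem 19. ∎

The same counter shows that the exponential bound in Theorem 15 cannot be made polynomial.

**Proposition 21.** *For $\mathbf A=\{S\}$ and $\mathbf Q=\{r\}$, there are ELI TBoxes $\mathcal T_n$ of size polynomial in $n$ that have EL rewritings, but all of whose ELH rewritings have size $\Omega(2^n)$.*

*Proof.* Let $\mathcal T_n$ implement $S\sqsubseteq\exists s.\exists r^{2^n-1}.\top$ with a counter. This CI itself is an EL rewriting. Now take any ELH rewriting in normal form. Its universal model for $\{S(a)\}$ has a directed $r$-path with $2^n-1$ edges, and no longer one. In ELH, the type $t\alpha$ depends only on $\alpha$. If two edges of the path were generated by the same CI, there would thus be an infinite $r$-path. So the rewriting has at least $2^n-1$ CIs. ∎

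## 6. Conclusion

Under the conventions of Section 2, a single polynomial-time translation removes the inverse roles from a Horn-ALCHIF TBox whenever this is possible within Horn-ALCHF. Deciding whether it is possible is 2ExpTime-complete. The target ELH has the same complexity, but can require exponentially larger rewritings.

We leave open whether the existence of an ALC rewriting is decidable when only CQs must be preserved. Proposition 9 shows that this is a different problem. Testing a canonical candidate will not work directly, since CQ inseparability of an ALC TBox from an EL TBox is undecidable (Botoeva et al., 2019). A second open problem is interpolation: given that $\mathcal T_1$ CQ entails $\mathcal T_2$, decide whether some inverse-free TBox lies between them. Our proof of Proposition 12 uses equivalence, and does not extend to this setting as it stands.

## Appendix A. Proof of Lemma 5

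The model $\mathcal U_{\mathcal A}$ maps into every model of $\mathcal T$ and $\mathcal A$, and we use standard names. So both conditions are necessary, and every answer in $\mathcal U_{\mathcal A}$ is certain.

Assume that both conditions hold. We prune $\mathcal U_{\mathcal A}$ from the top down. Consider an element $d$ and a functional role $r$. If $d$ has an $r$-successor that is an individual or its parent, delete all children of $d$ that are $r$-successors, together with their subtrees. Otherwise, delete all but one of them.

Functional roles have no subroles. Hence the result satisfies all FAs, and each deleted child was generated by a CI $A\sqsubseteq\exists r.B$ with $r$ functional. The remaining $r$-successor satisfies $B$, because $A\sqsubseteq\forall r.B\in\mathcal T^\circ$. All CIs without an existential restriction, and all RIs, are preserved in induced subinterpretations. So a subinterpretation of $\mathcal U_{\mathcal A}$ is a model of $\mathcal T$ and $\mathcal A$. This proves consistency, and shows that every certain answer holds in $\mathcal U_{\mathcal A}$. ∎

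## Appendix B. Proof of Lemma 17

We use the standard encoding of alternating polynomial space in Horn DLs (Krötzsch, Rudolph, & Hitzler, 2013). Each right-hand side $B$ is treated separately, with its own fresh symbols.

Consider an alternating machine that guesses a set $S$ of concept names and then branches universally. One branch checks that $S\sqsubseteq B$ is in $\Gamma_z$. For each $P\in S$, another branch halts in a special state $\mathsf{ask}_P$. Since ExpTime equals APSpace, such a machine with a polynomial space bound can be built in polynomial time. We may assume that it always halts and that each non-halting configuration has two successors. If $\mathsf{ask}_P$ counts as accepting exactly for $P\in S'$, then the machine accepts iff $\Gamma_z$ contains some $S\sqsubseteq B$ with $S\subseteq S'$.

Let $C_{k,\gamma}$ express that cell $k$ holds the symbol $\gamma$, where a symbol may include the head and the state. Let $f_j(\beta,\gamma,\delta)$ be the next symbol of a cell with window $\beta\gamma\delta$ under choice $j\in\{0,1\}$. Take the CIs

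$$\begin{gathered}\top\sqsubseteq\exists e.\mathsf{Init},\qquad P\sqsubseteq\forall e.P^*,\qquad P^*\sqsubseteq\forall e_j.P^*,\qquad\exists e.\mathsf{Ok}\sqsubseteq B,\\ C_{k-1,\beta}\sqcap C_{k,\gamma}\sqcap C_{k+1,\delta}\sqsubseteq\forall e_j.C_{k,f_j(\beta,\gamma,\delta)}.\end{gathered}$$

Here $\mathsf{Init}$ is the conjunction that describes the initial configuration, and windows are shortened at the ends of the tape. For each symbol $\gamma$ that includes a state, add the following CIs, according to that state:

- $C_{k,\gamma}\sqsubseteq\exists e_0.\top\sqcap\exists e_1.\top$ if it is non-halting;
- $C_{k,\gamma}\sqcap\exists e_j.\mathsf{Ok}\sqsubseteq\mathsf{Ok}$ for $j=0,1$ if it is existential;
- $C_{k,\gamma}\sqcap\exists e_0.\mathsf{Ok}\sqcap\exists e_1.\mathsf{Ok}\sqsubseteq\mathsf{Ok}$ if it is universal;
- $C_{k,\gamma}\sqsubseteq\mathsf{Ok}$ if it is accepting;
- $C_{k,\gamma}\sqcap P^*\sqsubseteq\mathsf{Ok}$ if it is $\mathsf{ask}_P$.

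In any model of these CIs, every element $d$ has an $e$-successor at which a homomorphic image of the computation tree is rooted. If $d$ satisfies $S$ for some $S\sqsubseteq B$ in $\Gamma_z$, then induction on an accepting subtree gives $\mathsf{Ok}$ at this successor. So $d$ satisfies $B$.

Conversely, take a countably infinite model of $\Gamma_z$. Assign to its elements $d$ pairwise disjoint finite sets that serve as the nodes of their computation trees, and interpret $e,e_0,e_1$ accordingly. Label each node in the tree of $d$ with its configuration and with $P^*$ for the names $P$ true at $d$. Label it with $\mathsf{Ok}$ iff it is accepting relative to these names. If the root gets $\mathsf{Ok}$, then $d$ satisfies $B$, because the model satisfies $\Gamma_z$. All other CIs hold by construction. ∎

## Appendix C. Proof of Lemma 18

Let $h$ be the projection from $\mathcal B$ to $\mathcal A$. For an individual $c$ of $\mathcal B$ and a type $t$, let $f_c(t)$ be the type of $c$ in the subtree $\mathcal B_c$, extended by asserting $t$ at $c$.

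We first observe that $f_c(t)$ is the least type $u$ that contains $t$ and the concept names asserted at $c$, and that satisfies

$$r^-[f_{c'}(r[u])]\subseteq u\qquad\text{for all } r(c,c')\in\mathcal B.$$

Indeed, $f_c(t)$ satisfies these conditions by monotonicity. Conversely, given such a $u$, assign $u$ to $c$, and use on each $\mathcal B_{c'}$ the least assignment with $r[u]$ asserted at $c'$. This satisfies all constraints, so $f_c(t)\subseteq u$. The same argument shows that $\mathsf{tp}_{\mathcal B}(c)=f_c(t_c)$ for all $c$, where $t_a=o$ at the root, and $t_{c'}=r[\mathsf{tp}_{\mathcal B}(c)]$ for $r(c,c')\in\mathcal B$.

Next, $h(c)$ satisfies $X_{t,f_c(t)}$ in $\mathcal V$ for every type $t$. We show this by induction from the leaves. By the observation, $f_c(t)$ is reached from $t$ by finitely many steps. Each step enlarges the current type $u$ by an asserted concept name or by a set $r^-[f_{c'}(r[u])]$. These steps are covered by the second and the fourth CI displayed in Section 4.3, and they are composed by the first and the third.

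In particular, $a$ satisfies $X_{o,\mathsf{tp}_{\mathcal B}(a)}$, and hence $\mathsf{tp}_{\mathcal B}(a)$. Moreover, each $h(c)$ satisfies $Y_{t_c,v}$ for $v=\mathsf{tp}_{\mathcal B}(c)$. Applying the CI $X_{t,u}\sqcap\exists r.Y_{r[u],v}\sqsubseteq Y_{t,v}$ along the path from $c$ to the root shows that $a$ satisfies $Y_{o,v}$. So $v$ is satisfied in $\mathcal V$. The types of the anonymous elements of $\mathcal U_{\mathcal B}$ are then satisfied by (3). ∎

## References

Botoeva, E., Calvanese, D., Santarelli, V., Savo, D. F., Solimando, A., & Xiao, G. (2016). Beyond OWL 2 QL in OBDA: Rewritings and approximations. In *Proc. AAAI*.

Botoeva, E., Lutz, C., Ryzhikov, V., Wolter, F., & Zakharyaschev, M. (2019). Query inseparability for ALC ontologies. *Artificial Intelligence, 272*, 1–51.

Carral, D., Feier, C., Cuenca Grau, B., Hitzler, P., & Horrocks, I. (2014). EL-ifying ontologies. In *Proc. IJCAR*.

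Carral, D., Gruson, C., & Manière, Q. (2026). A general sufficient condition for rewriting Horn-ALCHI atomic queries into GQL. arXiv:2608.04945.

Chandra, A. K., Kozen, D. C., & Stockmeyer, L. J. (1981). Alternation. *Journal of the ACM, 28*(1), 114–133.

Ding, Y., Haarslev, V., & Wu, J. (2007). A new mapping from ALCI to ALC. In *Proc. DL*.

Hernich, A., Lutz, C., Papacchini, F., & Wolter, F. (2018). Horn-rewritability vs PTime query evaluation in ontology-mediated querying. In *Proc. IJCAI*, 1861–1867.

Jung, J. C., Lutz, C., & Marcinkowski, J. (2022). Conservative extensions for existential rules. In *Proc. KR*. arXiv:2202.05689.

Jung, J. C., Lutz, C., Martel, M., & Schneider, T. (2020). Conservative extensions in Horn description logics with inverse roles. *Journal of Artificial Intelligence Research, 68*. arXiv:2011.09858.

Konev, B., Lutz, C., Wolter, F., & Zakharyaschev, M. (2016). Conservative rewritability of description logic TBoxes. In *Proc. IJCAI*.

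Krötzsch, M., Rudolph, S., & Hitzler, P. (2013). Complexities of Horn description logics. *ACM Transactions on Computational Logic, 14*(1).

Lutz, C. (2008). The complexity of conjunctive query answering in expressive description logics. In *Proc. IJCAR*.

Lutz, C., Piro, R., & Wolter, F. (2011). Description logic TBoxes: Model-theoretic characterizations and rewritability. In *Proc. IJCAI*. arXiv:1104.2844.
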